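\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Gap}{\mathrm{Gap}}

\title{Minimax Rates for Log Density Policy Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The gradient of the log state-action occupancy determines the policy gradient for every reward function. Katdare, Joshi and Driggs-Campbell estimate it by a min-max method with linear features, and prove a duality gap of order $m^{-1/2}$ from $m$ on-policy transitions. We determine how accurately this function itself can be learned, under both discounted and average reward. Let $G$ bound the policy score and let $H$ be the effective horizon. If the log density gradient lies in a known class of size $e^K$ and $m\ge KH^2$, the minimax squared error is of order $G^2H^2K\log^2(m/K)/m$. For scalar classes of pseudo-dimension $k$ it is of order $G^2H^2k\log^3(m/k)/m$. Both rates are sharp up to universal constants, including the logarithms. The upper bounds need no convexity, Bellman completeness or discriminator class, and they allow misspecification. For arbitrary linear features we obtain the minimax rate up to logarithms, independently of feature conditioning and of the number of policy parameters. Under a leverage condition, a least-squares estimator is optimal up to constants and has duality gap $O(1/m)$.
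\end{abstract}

\section{Introduction}
A policy gradient is the correlation between the reward and the \textbf{log density gradient} $w=\nabla_\theta\log d_\gamma^{\pi_\theta}$, where $d_\gamma^{\pi_\theta}$ is the state-action occupancy \cite{morimura}. This representation avoids the bias that a discounted critic introduces in average reward problems, and one estimate of $w$ serves for all rewards. Katdare, Joshi and Driggs-Campbell \cite{kjd} showed how to estimate $w$ from forward transitions by a min-max method. Their main theorem bounds its duality gap under linear function approximation by $O(m^{-1/2})$, with a constant that depends on the features and on the projection sets. It leaves open how many samples are needed to learn $w$, how this number depends on the horizon, and what is possible with nonlinear classes.

We answer these questions in the sampling model of \cite{kjd}, through three contributions. \textbf{1.} We show that $w$ has exponential tails on the scale $G\sqrt H$, whereas a value function with rewards bounded by $G$ can have size $GH$. \textbf{2.} We give a clipped min-max estimator for general function classes. Under realizability, its squared error and duality gap decay as $1/m$ up to logarithms. We also give two estimators for linear features, one of which only solves a linear system. \textbf{3.} We prove matching lower bounds for both reward criteria. Table~\ref{tab} collects the rates.

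\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Class containing $w$ & Upper bound & Lower bound\\
\midrule
At most $e^K$ functions, $m\ge KH^2$ & $K\log^2(m/K)$ & $K\log^2(m/K)$\\
Scalar, pseudo-dimension $k$, $m\ge kH^2$ & $k\log^3(m/k)$ & $k\log^3(m/k)$\\
$k$ features, leverage bound $\kappa\ge kH^2$, $m\gtrsim\kappa H^2\log k$ & $k\log^2(\kappa/k)$ & $k\log^2(\kappa/k)$\\
$k$ arbitrary features, $m\ge kH^2$ & $k\log^4(m/k)$ & $k\log^2(m/k)$\\
\bottomrule
\end{tabular}
\caption{Worst-case squared error at constant confidence, in units of $G^2H^2/m$ and up to universal constants, for $H\ge8$, $K\ge2$ and $k\ge5$.}
\label{tab}
\end{table}

Section~\ref{s:back} fixes the setting and Section~\ref{s:rel} reviews earlier work. Section~\ref{s:ldg} gives the two properties of $w$ on which the analysis rests. Section~\ref{s:mm} contains the estimators and upper bounds, and Section~\ref{s:low} the lower bounds. The longer proofs are in the appendix.

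\section{Background and Motivation}\label{s:back}
\textbf{Notation:} $|\cdot|$ is the Euclidean or Frobenius norm, and $\Pi_R$ is the projection onto the centered ball of radius $R$. The letters $c,C$ denote positive universal constants that may change between lines.

Consider a Markov decision process (MDP) with finite state-action space $\cX=\mathcal S\times\mathcal A$, initial distribution $d_0$ and discount factor $\gamma\in[0,1]$. The policy $\pi_\theta$ is positive and differentiable in $\theta\in\R^n$, and the induced chain is ergodic. Fix $\theta$. Let $d=d_\gamma^{\pi_\theta}$ be the normalized discounted occupancy if $\gamma<1$, and the stationary distribution if $\gamma=1$.

Throughout, $x=(s,a)$ has law $d$, the pair $x'$ is its successor under $\pi_\theta$, and $x_0$ is an initial state-action pair. We write $\|f\|^2=\E|f(x)|^2$ and $\E f=\E f(x)$. The Bellman flow equation reads
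\begin{equation}\label{flow}
\E f(x)=\gamma\,\E f(x')+(1-\gamma)\,\E f(x_0)\qquad\text{for all }f.
\end{equation}
Put $g=\nabla_\theta\log\pi_\theta$ and $w=\nabla_\theta\log d$. Then $w(s,a)=u(s)+g(s,a)$, where $u(s)=\nabla_\theta\log d(s)$. Also $\E[g(x)\mid s]=0$ and $\E w=0$. Differentiating the flow equation gives the identity of \cite[Section 4.1]{kjd}, which we use in the weak form
\begin{equation}\label{weak}
\E\big[w(x)\cdot(f(x)-\gamma f(x'))\big]=\E[g\cdot f]\qquad\text{for all }f:\cX\to\R^n.
\end{equation}
The return $J=\E r$ has gradient $\nabla_\theta J=\E[wr]$. Hence every estimate $v$ satisfies $|\E[vr]-\nabla_\theta J|\le\|v-w\|\,\|r\|$ simultaneously for all rewards $r$. We therefore measure the error by $\|v-w\|^2$.

The learner knows $g$ and observes $m\ge2$ independent copies $(x_i,x_i')$ of $(x,x')$. The objective of \cite{kjd}, with regularizer $\lambda>0$, is
\[
L(v,f,\tau)=\E\big[v(x)\cdot(f(x)-\gamma f(x'))\big]-\E[g\cdot f]-\tfrac12\|f\|^2+\lambda\big(\tau\cdot\E v-\tfrac12|\tau|^2\big).
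\]
Their Theorem~2 gives a duality gap of $O(m^{-1/2}\log(2/\delta))$ with probability $1-\delta$, when $v,f$ are linear and all parameters lie in bounded convex sets. Since $L(\cdot,0,0)=0$, the duality gap of a point $(v,0,0)$ is at most
\[
\Gap(v):=\sup_{f:\cX\to\R^n,\ \tau\in\R^n}L(v,f,\tau),
\]
whatever those sets are. We bound this quantity as well as the error.

\begin{assumption}\label{ass}
The learner knows numbers $G>0$ and $H\ge2$ such that:
\begin{enumerate}
\item $|g(x)|\le G$ for all $x$;
\item if $\gamma<1$, then $H=2/(1-\gamma)$;
\item if $\gamma=1$, then $\mathrm{Var}(f(x))\le\frac H2\E(f(x)-f(x'))^2$ for all $f:\cX\to\R$.
\end{enumerate}
\end{assumption}
The last item says that $H$ bounds the Poincar\'e constant. This constant is finite for every finite ergodic chain, reversible or not.

\section{Related Work}\label{s:rel}
We discuss work on log density gradients and on density ratios here. Appendix~\ref{a:lit} covers temporal difference methods and the statistical tools that we borrow.

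\subsection{Policy Gradient Methods}
Morimura et al.\ \cite{morimura} introduced the backward recursion for $w$ under average reward, with temporal difference and least-squares estimators. The min-max formulation for all $\gamma\in[0,1]$ is from \cite{kjd}. Huang and Jiang \cite{hj} estimate log occupancy gradients by successive regressions in finite-horizon problems, and prove guarantees for online and offline policy optimization. They allow general function classes under a completeness condition on the gradient backup. We need only that the class approximates $w$. We know of no earlier minimax lower bound for estimating $w$.

\subsection{Density Ratio Learning}
The objective $L$ is modeled on GradientDICE \cite{dice}. Fast rates for min-max estimators of values and ratios are known under completeness conditions \cite{uehara}. Van der Laan and Kallus remove completeness for fitted value estimation over convex classes by occupancy weighting \cite{fqe}, and for ratio estimation by a contraction in relative entropy \cite{fore}. Van der Laan, Syrgkanis and Kallus \cite{tour} use tournaments based on Bellman and adjoint Bellman residuals for model selection. Our estimator is also a tournament, and we claim neither that device nor the stability of the occupancy norm as new. Our contribution is the sharp rate for $w$, which depends on the conditional centering of the score $g$.

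\section{Properties of the Log Density Gradient}\label{s:ldg}
\subsection{An Energy Norm}
Let $x''\sim d$ be independent of $(x,x')$. For functions $v,f$ with values in the same Euclidean space, define
\[
z_f=f(x)-\gamma f(x')+\frac{f(x'')}H,\qquad B(v,f)=\E[v(x)\cdot z_f],\qquad \cE(f)=B(f,f).
\]
The term in $x''$ fixes the additive constant, as the regularizer in $L$ does. By \eqref{weak} and $\E w=0$,
\begin{equation}\label{main}
B(w,f)=\E[g\cdot f]\qquad\text{for all }f.
\end{equation}

\begin{lemma}\label{l:energy}
Under Assumption~\ref{ass}, every $f$ satisfies
\[
\|f\|^2\le H\cE(f),\qquad \E|z_f|^2\le5\cE(f),\qquad \cE(f)\le5\|f\|^2.
\]
In particular, $\sqrt\cE$ is a Hilbert norm. With $c_\lambda=\max\{1,\lambda H/2\}$, every $v$ satisfies
\begin{equation}\label{convert}
\|v-w\|^2\le H\,\cE(v-w),\qquad \Gap(v)\le c_\lambda\,\cE(v-w).
\end{equation}
\end{lemma}
\begin{proof}
Let $\cD(f)=\E[f(x)\cdot(f(x)-\gamma f(x'))]$, so that $\cE(f)=\cD(f)+|\E f|^2/H$. Equation \eqref{flow} gives $\gamma\E|f(x')|^2\le\|f\|^2$. Therefore
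\begin{equation}\label{dir}
\begin{split}
2\cD(f)&=\E|f(x)-\gamma f(x')|^2+\|f\|^2-\gamma^2\E|f(x')|^2\\
&\ge\E|f(x)-\gamma f(x')|^2+(1-\gamma)\|f\|^2.
\end{split}
\end{equation}
This proves the first inequality for $\gamma<1$. For $\gamma=1$, apply the Poincar\'e inequality to each coordinate. Next,
\[
(\E|z_f|^2)^{1/2}\le\sqrt{2\cE(f)}+\|f\|/H\le(\sqrt2+H^{-1/2})\sqrt{\cE(f)}\le\sqrt{5\cE(f)}.
\]
The third inequality follows from $\cE(f)\le\|f\|\sqrt{5\cE(f)}$.

For the gap, let $S$ be the adjoint in $L^2(d)$ of $f\mapsto\gamma\E[f(x')\mid x]$. Its norm is at most one. With $\Delta=v-w$, equation \eqref{weak} shows that the first two terms of $L$ equal $\E[(\Delta-S\Delta)\cdot f]$. Thus
\[
L(v,f,\tau)\le\tfrac12\|\Delta-S\Delta\|^2+\tfrac\lambda2|\E\Delta|^2\le\cD(\Delta)+\tfrac\lambda2|\E\Delta|^2\le c_\lambda\cE(\Delta).\qedhere
\]
\end{proof}

\subsection{Exponential Tails}
If $g$ were an arbitrary function bounded by $G$, equation \eqref{main} would give only $\|w\|\le GH$. The property $\E[g\mid s]=0$ saves a factor $\sqrt H$, in the tails as well as in the norm.

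\begin{lemma}\label{l:tail}
Under Assumption~\ref{ass}, we have $\cE(w)=\|g\|^2\le G^2$ and
\[
\E\exp\Big(\frac{|w(x)|}{4G\sqrt H}\Big)\le11.
\]
Consequently $(\E|w|^q)^{1/q}\le5qG\sqrt H$ for all $q\ge2$.
\end{lemma}
The proof, in Appendix~\ref{a:tail}, tests \eqref{weak} against a nonlinear function of $w$.

\section{Clipped Min-Max Log Density Gradient}\label{s:mm}
Let $N=\lfloor m/2\rfloor\ge m/3$. The triples $(x_i,x_i',x_{N+i})$, $1\le i\le N$, are independent copies of $(x,x',x'')$. We write $\Eh$ for the average over them.

\subsection{General Function Classes}
Algorithm~\ref{alg} compares two candidates by evaluating the residual of \eqref{main} at their midpoint, with their difference as the test function. The population comparison of $v$ with $w$ is then exactly $\frac12\cE(v-w)$ when $h=g$. This is why no separate discriminator class is needed.

\begin{algorithm}[h]
\caption{Clipped Min-Max Log Density Gradient}\label{alg}
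\textbf{Input:} a nonempty class $\cW$, a level $R$ and a score function $h$.
\begin{enumerate}
\item Let $\cV$ be the closure of $\{\Pi_R\circ v:v\in\cW\}$.
\item For $v,f\in\cV$, put
$\displaystyle \widehat T(v,f)=\Eh\Big[\frac{v(x)+f(x)}2\cdot z_{v-f}-h(x)\cdot(v-f)(x)\Big]$.
\item Return $\widehat w\in\arg\min_{v\in\cV}\max_{f\in\cV}\widehat T(v,f)$.
\end{enumerate}
\end{algorithm}

The extrema exist because $\cV$ is compact. Call $K\in[1,m]$ a \emph{complexity bound} for $\cW$ if, for every $R>0$ and every probability measure $\nu$ on $\cX$, the class $\cV$ is covered by at most $e^K$ closed $L^1(\nu)$ balls of radius $RK/m$ with centers in $\cV$. The following choices are valid whenever they lie in $[1,m]$.
\begin{itemize}
\item For a finite class of $\R^n$-valued functions, any $K\ge\log|\cW|$.
\item For a scalar class of pseudo-dimension at most $k$, where $1\le k\le m$, the value $K=5k\log(em/k)$. See Appendix~\ref{a:gen}.
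\end{itemize}
If the required $K$ exceeds $m$, we return zero instead, which gives $\cE(w)\le G^2\le G^2K/m$.

\begin{theorem}\label{t:gen}
Let Assumption~\ref{ass} hold, and let $K$ be a complexity bound for $\cW$. Run Algorithm~\ref{alg} with $h=g$ and $R=14qG\sqrt H$, where $q=2+\log(m/K)$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\cE(\widehat w-w)\le C\inf_{v\in\cW}\|v-w\|^2+C\,G^2H\log^2\!\Big(\frac{em}K\Big)\frac{K+\log(1/\delta)}m.
\]
In particular, if $w\in\cW$, then
\[
\max\Big\{\|\widehat w-w\|^2,\ \frac H{c_\lambda}\Gap(\widehat w)\Big\}\le C\,G^2H^2\log^2\!\Big(\frac{em}K\Big)\frac{K+\log(1/\delta)}m.
\]
\end{theorem}
Appendix~\ref{a:gen} contains the proof. The bound involves neither the number of states nor the smallest occupancy probability.

\subsection{Linear Function Approximation}
We now turn to the setting of \cite{kjd}. Let $\phi:\cX\to\R^k$ and $\cW_\phi=\{\alpha^T\phi:\alpha\in\R^{k\times n}\}$. This class has $kn$ parameters, but the factor $n$ can be avoided by estimating one-dimensional projections of $w$.

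Let $m\ge k$ and $K=5k\log(em/k)$. As before, return zero if $K>m$. Otherwise put $q=2+\log(m/K)$ and $R=14q^{3/2}G\sqrt H$. For each $\zeta\in\{-1,1\}^n$, run Algorithm~\ref{alg} on the scalar class $\{\alpha^T\phi:\alpha\in\R^k\}$ with $h=\Pi_{R/\sqrt H}(\zeta\cdot g)$. Call the output $\widehat w_\zeta$, and set
\begin{equation}\label{avg}
\widehat w=2^{-n}\sum_\zeta\zeta\,\widehat w_\zeta.
\end{equation}

\begin{theorem}\label{t:lin}
Under Assumption~\ref{ass}, for every feature map and every $n$, the estimator \eqref{avg} satisfies, with probability at least $1-\delta$,
\[
\cE(\widehat w-w)\le C\inf_{v\in\cW_\phi}\|v-w\|^2+C\,G^2H\log^3\!\Big(\frac{em}k\Big)\frac{k\log(em/k)+\log(1/\delta)}m.
\]
\end{theorem}
We prove this in Appendix~\ref{a:lin}. The estimators above are not computationally efficient in general. With enough samples, however, it suffices to take
\begin{equation}\label{ls}
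\widehat w=\widehat\alpha^T\phi,\qquad\text{where}\qquad \Eh[z_\phi\,\phi(x)^T]\,\widehat\alpha=\Eh[\phi(x)g(x)^T].
\end{equation}
This costs $O(mk(k+n))$ arithmetic operations. Suppose that $\Sigma=\E[\phi\phi^T]$ is invertible. The \emph{leverage} of the features is $\max_x\phi(x)^T\Sigma^{-1}\phi(x)$, which is always at least $k$.

\begin{theorem}\label{t:ls}
Let Assumption~\ref{ass} hold, let the leverage be at most $\kappa$, and let $m\ge C\kappa H^2\log(4k/\delta)$. In each of the following cases, with probability at least $1-\delta$, the system \eqref{ls} has a unique solution and the stated bound holds.
\begin{enumerate}
\item[(a)] If $w\in\cW_\phi$, then
\[
\cE(\widehat w-w)\le C\,G^2H\log^2\!\Big(\frac{e\kappa H}k\Big)\frac{k\log(4/\delta)}m.
\]
\item[(b)] If $\cW_\phi$ contains the constant functions, then, whether or not it contains $w$,
\[
\sup_{f\in\cW_\phi,\ \tau\in\R^n}L(\widehat w,f,\tau)\le C\,c_\lambda G^2H^2\,\frac{k\kappa\log(4/\delta)}m.
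\]
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{a:ls}. Part (b) is a routine least-squares bound. We include it because the gap bound of \cite{kjd} does not assume realizability.

\section{Lower Bounds}\label{s:low}
The logarithms in Theorems~\ref{t:gen} and~\ref{t:ls}(a) cannot be removed.

\begin{theorem}\label{t:low}
Let $G>0$ and $H\ge8$, and let $\gamma$ be either $1-2/H$ or $1$. In each case below there are a class $\cW$ and a family of two-action MDPs, with a common policy and $n=1$, such that every MDP satisfies Assumption~\ref{ass} and has $w\in\cW$. For every estimator, some MDP in the family has
\[
\Prob\Big(\|\widehat w-w\|^2\ge c\,\frac{G^2H^2}m\,\Gamma\Big)\ge\frac17.
\]
\begin{enumerate}
\item[(a)] For $K\ge2$ and $m\ge KH^2$: $|\cW|\le e^K$ and $\Gamma=K\log^2(m/K)$.
\item[(b)] For $k\ge1$ and $m\ge kH^2$: $\cW$ has pseudo-dimension at most $k$ and $\Gamma=k\log^3(m/k)$.
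\item[(c)] For $k\ge5$ and $kH^2\le\kappa\le m$: $\cW$ is spanned by at most $k$ features with leverage at most $\kappa$, and $\Gamma=k\log^2(\kappa/k)$.
\end{enumerate}
These bounds hold even if the estimator knows $d$.
\end{theorem}
Together with \eqref{convert} and Theorems~\ref{t:gen}--\ref{t:ls}, this gives Table~\ref{tab}. Its last row uses (c) with $\kappa=m$.

The construction is in Appendix~\ref{a:low}. The actions drive a random walk, whose position equals the accumulated score in units of $G$. With probability about $p$, the walk reaches distance of order $\sqrt H\log(1/p)$ before a reset. It then enters a leaf, where it stays for about $H$ steps. The value of $w$ at a leaf depends on which end of the walk feeds that leaf more often. Only about $mp/H$ samples carry this information.

\section{Conclusion and Future Work}
We have determined the minimax error of log density gradient estimation for finite classes, for scalar classes of given pseudo-dimension, and for linear features in the leverage range of Table~\ref{tab}. In each case the dependence on the horizon is quadratic. For unrestricted linear features our bounds differ by two logarithms, and by one when $n=1$, where Theorem~\ref{t:gen} applies. Closing that gap remains open. So does attaining these rates without knowing $H$, or from a single trajectory in place of independent transitions.

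\section{Appendix}
\subsection{Additional Literature Review}\label{a:lit}
The relation between temporal difference learning and Dirichlet forms, which underlies Lemma~\ref{l:energy}, appears in \cite{oll,lo}. Estimator \eqref{ls} is an adjoint version of least-squares temporal difference learning \cite{bb,morimura}. Squared errors of order $1/m$ are known for linear fixed-point equations under moment and stability conditions, with constants expressed through a noise covariance \cite{mou}. Theorems~\ref{t:ls}(a) and~\ref{t:low}(c) identify the worst-case constant for $w$. For average reward value critics, which are a different target, the optimal dependence on the mixing time is cubic \cite{arda}.

Min-max estimation from antisymmetric pairwise comparisons is used in \cite{ac,bbs}. Lemma~\ref{l:off} below follows the offset Rademacher method of \cite{lrs}. The last step in the proof of Lemma~\ref{l:tail} adapts the classical derivation of exponential integrability from a Poincar\'e inequality \cite{as}, with \eqref{weak} replacing a Lipschitz condition.

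\subsection{Proof of Lemma~\ref{l:tail}}\label{a:tail}
\begin{proof}
Take $f=w$ in \eqref{main}. Since $\E[g\cdot u]=0$, we get $\cE(w)=\|g\|^2$. Lemma~\ref{l:energy} then gives $\|w\|^2\le HG^2$.

Put $b=1/(4G\sqrt H)$, and define
\[
V(y)=\sqrt{1+b^2|y|^2}-1,\qquad \Psi=e^V,\qquad Z=\E\Psi(w).
\]
The function $V$ is convex and $b$-Lipschitz, with $\nabla^2V\preceq b^2\,\mathrm{Id}$. Hence $\nabla^2\Psi\preceq2b^2\Psi\,\mathrm{Id}$. On the segment from $u$ to $w=u+g$ we have $\Psi\le e^{bG}\Psi(w)\le2\Psi(w)$. Using $\E[g\mid s]=0$, we obtain
\begin{equation}\label{rhs}
\E[g\cdot\nabla\Psi(w)]=\E\big[g\cdot(\nabla\Psi(u+g)-\nabla\Psi(u))\big]\le4b^2G^2Z=\frac Z{4H}.
\end{equation}
Write $Y=w(x)$, $Y'=w(x')$ and $Y_0=w(x_0)$. Apply \eqref{weak} to $\nabla\Psi(w)$, and \eqref{flow} to $w\cdot\nabla\Psi(w)$. The left side of \eqref{rhs} becomes
\[
\gamma\,\E[(Y'-Y)\cdot\nabla\Psi(Y')]+(1-\gamma)\,\E[Y_0\cdot\nabla\Psi(Y_0)].
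\]
For all $y,y'$, convexity of $V$ and the inequality $\log t\ge1-1/t$ give
\begin{align*}
(y'-y)\cdot\nabla\Psi(y')&\ge\Psi(y')\big(V(y')-V(y)\big)
\ge2\Psi(y')-2\sqrt{\Psi(y)\Psi(y')}\\
&=\Psi(y')-\Psi(y)+\big(\sqrt{\Psi(y')}-\sqrt{\Psi(y)}\big)^2.
\end{align*}
Use this for $(y,y')=(Y,Y')$ and for $(0,Y_0)$, dropping the square in the second case. Since $\gamma\E\Psi(Y')+(1-\gamma)\E\Psi(Y_0)=Z$, we find
\[
(1-\gamma)(Z-1)+\gamma\,\E\big(\sqrt{\Psi(Y')}-\sqrt{\Psi(Y)}\big)^2\le\frac Z{4H}.
\]

\textbf{Case 1: $\gamma<1$.} Here $1-\gamma=2/H$, so $Z\le8/7$.

\textbf{Case 2: $\gamma=1$.} The Poincar\'e inequality gives $\mathrm{Var}(\sqrt{\Psi(w)})\le Z/8$. By Markov's inequality, $\Prob(b|w|>1)\le1/16$. When $b|w|\le1$ we have $\sqrt{\Psi(w)}\le5/4$. By Cauchy--Schwarz,
\[
\sqrt{7Z/8}\le\E\sqrt{\Psi(w)}\le\tfrac54+\tfrac14\sqrt Z,
\]
so $Z\le4$.

In both cases $\E e^{b|w|}\le eZ\le11$. Finally, $t^q\le(q/e)^qe^t$ for $t\ge0$. Thus $(\E|w|^q)^{1/q}\le\sqrt{11}\,q/(eb)\le5qG\sqrt H$ for $q\ge2$.
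\end{proof}

\subsection{Proof of Theorem~\ref{t:gen}}\label{a:gen}
We first justify the complexity bound for pseudo-dimension. By \cite[Corollary 3]{haussler}, an $\epsilon$-separated subset in $L^1(\nu)$ of a $[0,1]$-valued class of pseudo-dimension at most $k$ has at most $e(k+1)(2e/\epsilon)^k$ elements, for $0<\epsilon\le1$. Scalar clipping is monotone, so it does not increase pseudo-dimension. Rescale the clipped class to $[0,1]$ and take a maximal separated set with $\epsilon=k/(2m)$. This gives a cover of $\cV$ of radius $Rk/m$, whose size has logarithm at most $5k\log(em/k)$.

\begin{lemma}\label{l:off}
Let $\mathcal F$ be a class of $[-1,1]$-valued functions on a finite set. Suppose that, for every sample of size $N$, it has an empirical $L^1$ cover of radius $\epsilon$ with at most $e^K$ centers in $\mathcal F$. Let $\eta\in(0,1]$ and $t\ge0$. For $N$ independent identically distributed observations, with probability at least $1-e^{-t}$,
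\[
\E F-\Eh F\le\eta\,\E F^2+6\epsilon+\frac{5(K+t)}{\eta N}\qquad\text{for all }F\in\mathcal F.
\]
\end{lemma}
\begin{proof}
Put $\psi(y)=y-\eta y^2/2$. Then
\[
Z:=\sup_F\{\E F-\Eh F-\eta\E F^2\}=\sup_F\Big\{(\E-\Eh)\psi(F)-\frac\eta2(\E+\Eh)F^2\Big\}.
\]
Let $\rho=\eta/5$. In $\E e^{\rho NZ}$, replace population means by means over an independent second sample, using Jensen's inequality. Exchange corresponding observations according to independent uniform signs $\sigma_i$, which leaves the quadratic penalty unchanged. Splitting the supremum between the two samples and applying Cauchy--Schwarz gives
\[
\E e^{\rho NZ}\le\E\exp\Big(2\rho\sup_F\sum_{i=1}^N\big[\sigma_i\psi(F_i)-\tfrac\eta2F_i^2\big]\Big),
\]
where $F_i$ is the value of $F$ at observation $i$.

Condition on the sample. Each summand is $3$-Lipschitz in $F_i$, so restricting to the cover changes the supremum by at most $3N\epsilon$. For a fixed center, the expectation over signs is at most $\exp(\sum_i[2\rho^2\psi(F_i)^2-\rho\eta F_i^2])$. This is at most one, because $|\psi(y)|\le\frac32|y|$ on $[-1,1]$. Hence $\E e^{\rho NZ}\le e^{6\rho N\epsilon+K}$, and Markov's inequality finishes the proof.
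\end{proof}

The next proposition uses only equation \eqref{main}, so it also applies to projections of $(w,g)$.

\begin{proposition}\label{p:core}
Let $(w,g)$ be any pair of functions satisfying \eqref{main}. Run Algorithm~\ref{alg} on a class with complexity bound $K$, with $|h|\le R/\sqrt H$ everywhere. There is a random variable $U\ge0$, with $\Prob(U>t)\le e^{-t}$ for all $t\ge0$, such that
\[
\cE(\widehat w-w)\le C\Big(\min_{v\in\cV}\|v-w\|^2+H\|h-g\|^2+R^2\frac{K+U}m\Big).
\]
\end{proposition}
\begin{proof}
Let $v^\circ$ attain the minimum. For $f\in\cV$, put $\Delta=f-v^\circ$ and
\[
F_f=\frac{f(x)+v^\circ(x)}2\cdot z_\Delta-h(x)\cdot\Delta(x),
\]
so that $\widehat T(f,v^\circ)=\Eh F_f$. Let $a=\sqrt5\|v^\circ-w\|+\sqrt H\|h-g\|$. Equation \eqref{main} and Lemma~\ref{l:energy} give
\begin{align*}
\E F_f&=\tfrac12\cE(\Delta)+B(v^\circ-w,\Delta)+\E[(g-h)\cdot\Delta]\\
&\ge\tfrac12\cE(\Delta)-a\sqrt{\cE(\Delta)}\ge\tfrac14\cE(\Delta)-a^2,\\
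\E F_f^2&\le2R^2\,\E|z_\Delta|^2+\frac{2R^2}H\|\Delta\|^2\le12R^2\cE(\Delta).
\end{align*}
Since $|\Delta|\le2R$ and $|z_\Delta|\le5R$, we have $|F_f|\le7R^2$. For $f,\tilde f\in\cV$ we also have
\[
|F_f-F_{\tilde f}|\le\tfrac92R\sum_{y=x,\,x',\,x''}|f(y)-\tilde f(y)|.
\]
Apply the complexity bound to the empirical measure of the $3N$ sample points. It shows that $\{F_f/(7R^2)\}$ has an empirical cover of radius $2K/m$ and size at most $e^K$.

Now use Lemma~\ref{l:off} with $\eta=1/14$, and let $U$ be the least $t\ge0$ for which its conclusion holds. Since $12/98\le1/8$, we obtain
\[
\widehat T(f,v^\circ)\ge\tfrac18\cE(f-v^\circ)-\xi\quad\text{for all }f\in\cV,\qquad \xi:=a^2+CR^2\frac{K+U}m.
\]
Antisymmetry of $\widehat T$ gives $\max_f\widehat T(v^\circ,f)\le\xi$. By the definition of $\widehat w$,
\[
\tfrac18\cE(\widehat w-v^\circ)-\xi\le\widehat T(\widehat w,v^\circ)\le\max_f\widehat T(\widehat w,f)\le\max_f\widehat T(v^\circ,f)\le\xi.
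\]
Therefore $\cE(\widehat w-w)\le2\cE(\widehat w-v^\circ)+2\cE(v^\circ-w)\le32\xi+10\|v^\circ-w\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:gen}]
With $q=2+\log(m/K)$, any random vector $Y$ with $\E|Y|^q\le(R/e)^q$ satisfies
\begin{equation}\label{clip}
\E|Y-\Pi_RY|^2\le R^{2-q}\,\E|Y|^q\le R^2e^{-q}\le R^2K/m.
\end{equation}
By Lemma~\ref{l:tail} and $5e\le14$, this applies to $Y=w(x)$. Since $\Pi_R$ is $1$-Lipschitz, every $v\in\cW$ satisfies
\[
\|\Pi_Rv-w\|^2\le2\|v-w\|^2+2R^2K/m.
\]
Also $|g|\le G\le R/\sqrt H$. Apply Proposition~\ref{p:core}, and use $q\le2\log(em/K)$. The second assertion follows from \eqref{convert}.
\end{proof}

\subsection{Proof of Theorem~\ref{t:lin}}\label{a:lin}
\begin{proof}
If $K>m$, the claim follows from $\cE(w)\le G^2$. Otherwise, let $\E_\zeta$ denote the uniform average over signs. Put $w_\zeta=\zeta\cdot w$, $g_\zeta=\zeta\cdot g$ and $h_\zeta=\Pi_{R/\sqrt H}g_\zeta$. Each pair $(w_\zeta,g_\zeta)$ satisfies \eqref{main}. Proposition~\ref{p:core} therefore applies to $\widehat w_\zeta$, with some variable $U_\zeta$.

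Khintchine's inequality states that $\E_\zeta|\zeta\cdot y|^q\le q^{q/2}|y|^q$ for $q\ge2$. By Lemma~\ref{l:tail}, both $w_\zeta(x)$ and $\sqrt Hg_\zeta(x)$ thus have $q$th moment at most $(R/e)^q$ under the joint law of $(\zeta,x)$. Apply \eqref{clip} to each. For every $v\in\cW_\phi$ we get
\[
\E_\zeta\,H\|h_\zeta-g_\zeta\|^2\le\frac{R^2K}m,\qquad
\E_\zeta\|\Pi_R(\zeta\cdot v)-w_\zeta\|^2\le2\|v-w\|^2+\frac{2R^2K}m.
\]
Coordinate $j$ of $\widehat w-w$ is $\E_\zeta[\zeta_j(\widehat w_\zeta-w_\zeta)]$, and the signs $\zeta_j$ are orthonormal. Bessel's inequality in the Hilbert norm $\sqrt\cE$ gives
\[
\cE(\widehat w-w)\le\E_\zeta\,\cE(\widehat w_\zeta-w_\zeta)\le C\Big(\inf_{v\in\cW_\phi}\|v-w\|^2+R^2\frac{K+\E_\zeta U_\zeta}m\Big).
\]
Each $U_\zeta$ satisfies $\E e^{U_\zeta/2}\le2$. By Jensen's inequality, so does their average. Hence $\E_\zeta U_\zeta\le2\log(2/\delta)$ with probability at least $1-\delta$. Substituting $R$ and $K$ proves the theorem.
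\end{proof}

\subsection{Proof of Theorem~\ref{t:ls}}\label{a:ls}
We use two Bernstein inequalities for averages of $N$ independent copies. Suppose that a $k\times k$ random matrix $W$ has $\|W\|_{\rm op}\le b$, and that $\E WW^T$ and $\E W^TW$ have operator norm at most $\sigma^2$. Then \cite[Chapter 6]{tropp}
\[
\Prob(\|\Eh W-\E W\|_{\rm op}\ge t)\le2k\exp\Big(-\frac{Nt^2}{2\sigma^2+4bt/3}\Big).
\]
Suppose that a centered random vector $\xi$ has $\E|\xi|^j\le\frac12j!\,\sigma^2b^{j-2}$ for all integers $j\ge2$. Then \cite{ps}, with probability at least $1-\delta/2$,
\begin{equation}\label{bern}
|\Eh\xi|^2\le C\Big(\frac{\sigma^2\log(4/\delta)}N+\frac{b^2\log^2(4/\delta)}{N^2}\Big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:ls}]
Write $z=z_\phi$, $A=\E[z\phi(x)^T]$ and $Q=(A+A^T)/2$. Lemma~\ref{l:energy} gives $\Sigma\preceq HQ$ and $\E zz^T\preceq5Q$. The estimator and the leverage are unchanged by an invertible linear change of features, so we may assume $Q=\mathrm{Id}$. Then $\cE(\alpha^T\phi)=|\alpha|^2$ and
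\[
|\phi|^2\le\kappa H,\qquad |z|^2\le7\kappa H,\qquad \E|\phi|^2\le kH,\qquad \E|z|^2\le5k.
\]
The matrix inequality applies to $W=z\phi(x)^T$ with $b=3\kappa H$ and $\sigma^2=7\kappa H^2$. By the condition on $m$, with probability at least $1-\delta/2$ the matrix $\widehat A=\Eh W$ satisfies $\|\widehat A-A\|_{\rm op}\le1/2$. Its symmetric part is then at least $\mathrm{Id}/2$, so $\|\widehat A^{-1}\|_{\rm op}\le2$.

Let $\alpha^\circ=A^{-1}\E[\phi g^T]$ and $v^\circ=(\alpha^\circ)^T\phi$. This is the unique member of $\cW_\phi$ with $B(v^\circ,f)=\E[g\cdot f]$ for all $f\in\cW_\phi$. The matrix $\xi=\phi(x)g(x)^T-z\,v^\circ(x)^T$ is centered, and $\widehat\alpha-\alpha^\circ=\widehat A^{-1}\Eh\xi$. Hence
\begin{equation}\label{lserr}
\cE(\widehat w-v^\circ)\le4|\Eh\xi|^2.
\end{equation}

\textbf{Part (a).} Here $v^\circ=w$. Let $\Lambda=\log(e\kappa H/k)>1$. For $j\ge2$, H\"older's inequality and Lemma~\ref{l:tail} give
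\[
\E[|w|^j|z|^2]\le(\E|w|^{j\Lambda})^{1/\Lambda}(7k)^{1-1/\Lambda}(7\kappa H)^{1/\Lambda}\le7ek\,(5j\Lambda G\sqrt H)^j.
\]
It follows that
\[
\E|\xi|^j\le2^j(7\kappa H)^{(j-2)/2}\big[G^jkH+7ek\,(5j\Lambda G\sqrt H)^j\big].
\]
Since $j^j\le e^jj!$, inequality \eqref{bern} applies with $\sigma^2=Ck\Lambda^2G^2H$ and $b^2=C\kappa\Lambda^2G^2H^2$. Its second term is dominated by the first, by the condition on $m$. Now use \eqref{lserr}.

\textbf{Part (b).} We have $\|v^\circ\|^2\le H\cE(v^\circ)=H\E[g\cdot v^\circ]$, so $\|v^\circ\|\le GH$. The leverage bound gives $|v^\circ(x)|\le\sqrt\kappa\,GH$ for all $x$. Thus \eqref{bern} applies with $\sigma^2=Ck\kappa G^2H^2$ and $b^2=C\kappa^2G^2H^3$, and again its first term dominates.

Testing the equation for $v^\circ$ against constants gives $(1-\gamma+1/H)\E v^\circ=\E g=0$. So $\E v^\circ=0$, and $v^\circ$ satisfies \eqref{weak} for all $f\in\cW_\phi$. The last paragraph of the proof of Lemma~\ref{l:energy}, with $v^\circ$ in place of $w$, now gives $L(\widehat w,f,\tau)\le c_\lambda\cE(\widehat w-v^\circ)$ for these $f$. Conclude with \eqref{lserr}.
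\end{proof}

\subsection{Proof of Theorem~\ref{t:low}}\label{a:low}
\begin{proof}
Rescaling $\theta$ multiplies $g$ and $w$ by the same factor, so we take $G=1$. All three cases use one construction. Fix integers $I\ge1$ and $M\ge4$, put $J=IM$, and fix $p\in(0,1)$ such that
\begin{equation}\label{cond}
16mp\ge HJ\log M.
\end{equation}
Define $\eta>0$ by $\eta^2=HJ\log M/(64mp)$, so that $\eta\le1/2$. We will show that every estimator has, on some MDP and with probability at least $1/7$,
\begin{equation}\label{goal}
\|\widehat w-w\|^2\ge2^{-17}\,\frac{H^2I\log M\,\log^2(1/p)}m.
\end{equation}

\textbf{Step 1: parameters.} Put $\beta=\gamma(1-2/H)$. Then $2/H\le1-\beta\le4/H$ and $\beta\ge1/2$. Define $\mu>0$ by $\cosh\mu=1/\beta$. Since $\cosh\mu\le2$, we have $e^\mu\le4$ and $\mu^2/2\le\cosh\mu-1\le\mu^2$. Hence $H^{-1/2}\le\mu\le4H^{-1/2}$.

Let $\ell\ge1$ be the least integer for which $\bar p:=1/\cosh(\ell\mu)\le p$. Minimality and $\cosh(\ell\mu)\le e^\mu\cosh((\ell-1)\mu)$ give
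\begin{equation}\label{par}
p/4\le\bar p\le p,\qquad \tfrac14\sqrt H\log(1/p)\le\ell\le1+\sqrt H\log(2/p).
\end{equation}

\textbf{Step 2: the MDPs.} There are path states $-\ell,\dots,\ell$ and leaves $(i,j,\sigma)$, where $1\le i\le I$, $1\le j\le M$ and $\sigma=\pm1$. The initial state is $0$. The actions are $a=\pm1$, and the policy is $\pi_\theta(a\mid s)=e^{\theta a}/(2\cosh\theta)$ at $\theta=0$. Thus $g(s,a)=a$.

For $\omega\in\{1,\dots,M\}^I$, define a base kernel as follows. A path state $s$ with $|s|<\ell$ moves to $s+a$. A leaf stays where it is. The endpoint $\epsilon\ell$, where $\epsilon=\pm1$, moves to the leaf $(i,j,\sigma)$ with probability
\[
\frac{1+\epsilon\sigma\eta\,\mathbf 1\{j=\omega_i\}}{2J}.
\]
The MDP indexed by $\omega$ resets to $0$ with probability $2/H$, and otherwise follows the base kernel. It is ergodic.

By the flow equation, for every $\theta$ its occupancy $d$ equals the $\beta$-discounted occupancy of the base kernel started at $0$. Suppose $\gamma=1$ and $\E f=0$. Resets then contribute nothing to $\E[f(x)f(x')]$. So $\frac12\E(f(x)-f(x'))^2$ equals the form $\cD(f)$ of the base kernel with discount $\beta$. Inequality \eqref{dir}, which does not use ergodicity, bounds this below by $(1-\beta)\|f\|^2/2=\|f\|^2/H$. Hence Assumption~\ref{ass} holds for both values of $\gamma$.

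\textbf{Step 3: the occupancy and its gradient.} A base trajectory of length $t$ from $0$ to a path state $s$ has probability $e^{\theta s}/(2\cosh\theta)^t$. Thus $e^{-\theta s}d(s)$ is even in $\theta$, and $u(s)=s$ at $\theta=0$.

Let $t_*$ be the hitting time of $\{\pm\ell\}$ under the base kernel. At $\theta=0$, the process $\beta^t\cosh(\mu s_t)$ stopped at $t_*$ is a bounded martingale. Hence $\E\beta^{t_*}=\bar p$, and by symmetry $d(\ell)=d(-\ell)=(1-\beta)\bar p/2$. For every $\theta$, the flow equation at a leaf gives
\[
d(i,j,\sigma)=\frac\beta{1-\beta}\sum_{\epsilon=\pm1}d(\epsilon\ell)\,\frac{1+\epsilon\sigma\eta\,\mathbf 1\{j=\omega_i\}}{2J}.
\]
Evaluating and differentiating at $\theta=0$, we find
\[
d(i,j,\sigma)=\frac{\beta\bar p}{2J},\qquad u(i,j,\sigma)=\sigma\eta\ell\,\mathbf 1\{j=\omega_i\}.
\]
In particular, $d$ does not depend on $\omega$ at $\theta=0$. Let $w_0(s,a)$ equal $s+a$ on the path and $a$ on the leaves. Let $\chi_{ij}$ equal $\sigma$ at the leaves $(i,j,\sigma)$ and zero elsewhere. The log density gradient is
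\[
w_\omega=w_0+\eta\ell\sum_{i=1}^I\chi_{i\omega_i}.
\]

\textbf{Step 4: testing.} Suppose that $\omega$ and $\omega'$ differ in one coordinate. Their base kernels differ only in the transitions from the two endpoints to four leaves. From either endpoint, the $\chi^2$ divergence is at most
\[
4\cdot\frac{(\eta/(2J))^2}{1/(4J)}=\frac{4\eta^2}J.
\]
This bounds the relative entropy, which mixing with the common reset cannot increase. The relative entropy between the laws of the $m$ transitions is therefore at most
\[
m(1-\beta)\bar p\,\frac{4\eta^2}J\le\frac{16mp\eta^2}{HJ}=\frac{\log M}4.
\]
Draw $\omega$ uniformly. Given an estimator, let $\widehat\omega_i$ be an index $j$ minimizing the $L^2(d)$ distance between $\widehat w$ and $w_0+\eta\ell\chi_{ij}$ on the leaves with first index $i$. Condition on the other coordinates of $\omega$. Fano's inequality gives
\[
\Prob(\widehat\omega_i\ne\omega_i)\ge1-\frac{(\log M)/4+\log2}{\log M}\ge\frac14.
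\]
The number of wrong coordinates is at most $I$ and has mean at least $I/4$. It is therefore at least $I/8$ with probability at least $1/7$, and the same holds for some fixed $\omega$.

Two distinct candidates for group $i$ have squared distance $2\beta\bar p\eta^2\ell^2/J$. A wrong coordinate forces squared error at least a quarter of this on that group. The groups are disjoint, so on the event above
\[
\|\widehat w-w_\omega\|^2\ge\frac I8\cdot\frac{\beta\bar p\eta^2\ell^2}{2J}.
\]
Substituting \eqref{par}, $\beta\ge1/2$ and the value of $\eta$ proves \eqref{goal}.

\textbf{Step 5: the three classes.}

(a) Take $\cW=\{w_\omega\}$, $M=4$, $I=\lfloor K/\log4\rfloor$ and $p=\sqrt{K/m}$. Then $|\cW|\le e^K$ and $I\log4\ge K/2$. Condition \eqref{cond} holds because $mp\ge KH$.

(b) Take $\cW=\{w_\omega\}$, $I=k$, $M=\lfloor4(m/k)^{1/8}\rfloor$ and $p=(k/m)^{1/4}$. Condition \eqref{cond} holds because $mp\ge kH(m/k)^{1/4}$ and $M\log M\le16(m/k)^{1/4}$. Also $\log M\ge\frac18\log(m/k)$. All members of $\cW$ agree on the path. At a leaf $(i,j,\sigma)$, the value depends on $\omega$ only through $\mathbf 1\{\omega_i=j\}$. Two such indicators with the same $i$ cannot take all four joint values. A pseudo-shattered set thus has at most one point per group, and the pseudo-dimension is at most $k$.

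(c) Take $M=4$, $I=\lfloor(k-1)/4\rfloor\ge k/8$ and $p=3\sqrt{k/\kappa}\le3/8$. Condition \eqref{cond} holds because $mp\ge3kH$. Since $\kappa/k\ge64$, we have $\log(1/p)\ge\frac15\log(\kappa/k)$. Let $\cW$ be the span of the $J+1\le k$ features $w_0$ and $\chi_{ij}$. They are orthogonal in $L^2(d)$, and the $\chi_{ij}$ have disjoint supports. Moreover,
\[
\|w_0\|^2\ge1,\qquad |w_0|\le\ell+1,\qquad \|\chi_{ij}\|^2=\frac{\beta\bar p}J\ge\frac p{8J}.
\]
By \eqref{par}, $(\ell+1)^2\le H(1+\log(2/p))^2\le8H/p$. Using $H\ge8$ and $k\ge5$, the leverage is at most
\[
\frac{8(H+k)}p\le\frac{3Hk}p=H\sqrt{k\kappa}\le\kappa.
\]
In each case \eqref{goal} gives the stated bound.
\end{proof}

\end{document}
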